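# Tight Bounds for Deep Kernel Learning with Polynomial Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

How capacity grows with depth is a basic question in the theory of deep kernel learning. For deep multiple kernel machines with $m$ base kernels, $l$ layers and $n$ samples, Zhang & Zhang (2023) stated a bound of order $\sqrt{ml\log l/n}$ and asked whether the depth can be removed from it. In this paper, we settle the question for machines with arbitrary real weights and polynomial layers of a fixed degree. If the base kernels are invariant under one transitive group, as translation-invariant kernels are, the Rademacher complexity is $O(\sqrt{ml/n})$ at every width. For arbitrary base kernels and width $w\ge m$, it is $O(wl/\sqrt n)$. Explicit base kernels attain both rates when $w\ge m$, $w$ and $n$ are large enough, and $l$ exceeds a constant multiple of $\log w$. Hence the depth cannot be removed, and the stated bound fails in general. The first rate rests on a new inequality: an $M$-dimensional family of such invariant kernels has capacity $O(\log M)$, even when negative weights are allowed. For axis-aligned Gaussian base kernels, we also give a polyhedral criterion that decides whether the capacity is bounded or linear in the depth.

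## 1. Introduction

The generalization of kernel machines is well understood when the kernel is fixed. The unit ball of one bounded kernel has Rademacher complexity $O(1/\sqrt n)$, whatever the dimension of the feature space (Bartlett & Mendelson, 2002). In deep kernel learning (DKL), the kernel itself is the output of a deep model. A deep multiple kernel machine (DMKM) starts from $m$ base kernels, and alternately combines the current kernels linearly and composes them with further kernel maps. All weights are fitted on the training sample, and one wants to know how many additional examples this costs.

Zhang & Zhang (2023) studied this question at arbitrary depth $l$. In their model the weights may have either sign, provided that the resulting kernels are valid. They stated that the Rademacher chaos complexity is $O(ml\log l)$, which gives a generalization bound of order $\sqrt{ml\log l/n}$. Their lower bound, $\Omega(1/\sqrt n)$, does not involve the depth. They asked for upper bounds that are logarithmic in the depth or independent of it.

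The difficulty is that validity is an unusual constraint. It does not bound the weights, so convexity and Lipschitz arguments do not apply. Parameter counting ignores it, and the known lower-bound constructions for neural networks do not respect it. Its effect turns out to depend on the symmetry of the base kernels. We call them *homogeneous* if they are all invariant under one group that acts transitively on the input space.

Table 1 summarizes our results in terms of a capacity, which is essentially twice the worst-case Rademacher chaos complexity.

| Base kernels | Layers | Capacity | Rademacher complexity |
|---|---|---|---|
| arbitrary | polynomial | $\Theta(w^2l^2)$ | $\Theta(wl/\sqrt n)$ |
| homogeneous | polynomial | $\Theta(ml)$ | $\Theta(\sqrt{ml/n})$ |
| Gaussian on $\mathbb R^d$, as in Theorem 6.1(i) | any continuous | $O(d)$ | $O(\sqrt{d/n})$ |

*Table 1.* The first two rows are worst cases over base kernels and distributions, for a fixed degree. Their lower bounds need width $w\ge\max(m,C)$ and large $n$. They also need $l\ge C\log w$ in the first row and $l\ge C\log(2m)$ in the second. The upper bound in the first row needs $w\ge m$, and the other two hold at every width.

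Our contributions are the following.

- For homogeneous base kernels and polynomial layers, we bound the capacity by $O(ml)$, with no restriction on the width or the weights. Gaussian base kernels on single features attain this bound. For Gaussian layers with bounded weights, we obtain $O(ml\log l)$.
- We show that two rank-one base kernels on an interval already have capacity $\Omega(w^2l^2)$ with polynomial layers. This matches the parameter-counting bound and contradicts Theorem 6.2 of Zhang & Zhang (2023). Both lower bounds extend to Gaussian layers once Laplacian base kernels are added.
- We classify all finite families of axis-aligned Gaussian base kernels. With polynomial layers and sufficient width, the capacity is either bounded or of exact order $l$, according to the extreme rays of a cone of feature weights.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 give the upper bounds with and without symmetry. Section 6 treats Gaussian base kernels, and Section 7 gives the lower bounds. Sections 8 and 9 discuss the results and conclude. Complete proofs are in the appendix.

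## 2. Related Work

This section reviews deep models built from kernels, and then the capacity bounds that are closest to ours.

### 2.1. Kernel Methods for Deep Learning

Cho & Saul (2009) composed fixed kernel maps. Zhuang et al. (2011) inserted learned combinations between the maps and analyzed two layers. Strobl & Visweswaran (2013) trained more layers and estimated the capacity by counting nonnegative weights. Zhang & Zhang (2023) formulated the class with span, linear and convex combinations that we study.

A different line of work trains hidden functions inside reproducing kernel Hilbert spaces (RKHSs) (Bohn et al., 2019). For such models, Chen (2024) obtained a square-root dependence on the depth with ReLU features, and Mohammadigohari & Sang (2026) obtained a product over layers with Gaussian features. These bounds rely on norm constraints in every layer, which our class does not have.

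### 2.2. Capacity-based Generalization Bounds

Lanckriet et al. (2004) learned positive semidefinite linear combinations of $M$ kernels. Such a family has kernel pseudo-dimension at most $M$ (Srebro & Ben-David, 2006), which controls its Rademacher chaos complexity (Ying & Campbell, 2010). For *convex* combinations, Cortes et al. (2010) reduced the dependence to $\log M$ by a moment argument. Our Lemma 4.1 also uses moments. To handle negative weights, it combines them with a spectral measure and a barycentric spanner (Awerbuch & Kleinberg, 2008).

For neural networks, Goldberg & Jerrum (1995) bounded the VC dimension by counting sign patterns. Lower bounds come from bit extraction (Koiran & Sontag, 1997; Bartlett et al., 1998; 2019). We borrow bit extraction, as well as the classical fact that sinusoids shatter geometric sequences (Vapnik, 1995). The new task is to carry out these constructions with kernels that are positive semidefinite and bounded on the whole input space.

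## 3. Preliminaries

A kernel is a symmetric function $K:\mathcal X\times\mathcal X\to\mathbb R$. We call it *valid* if it is positive semidefinite (PSD) on $\mathcal X$ and $K(x,x)\le1$ for all $x$. We write $K\preceq K'$ if $K'-K$ is PSD. Products and functions of kernels are taken pointwise, and $\log$ has base 2. The letters $C,c$ denote positive constants that may change from line to line.

### 3.1. Deep Multiple Kernel Learning

Layer 1 of a DMKM consists of fixed valid base kernels $K_1,\dots,K_m$. For $2\le i\le l$, layer $i$ consists of at most $w$ kernels
$$K^i_t=g^i_t\Big(\lambda^i_{t0}+\sum_{s\ge1}\lambda^i_{ts}K^{i-1}_s\Big).\tag{1}$$
The weights are arbitrary reals, subject to the validity of each combination and each $K^i_t$. Let $\mathcal K_{l,w}$ be the set of kernels that can occur in layer $l\ge2$. The case $w=\infty$ allows any finite width.

We mainly consider two activations from Zhang & Zhang (2023). *Polynomial layers* use $g(t)=t^r$ for a fixed integer $r\ge2$. *Gaussian layers* use $g(t)=e^{2\gamma(t-1)}$ for a fixed $\gamma>0$. The hypothesis class $\mathcal F(\mathcal K)$ is the union of the RKHS unit balls of the kernels in $\mathcal K$.

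### 3.2. Related Complexity Measures

Let $D=(x_1,\dots,x_n)$ be a sample and $\epsilon_1,\dots,\epsilon_n$ independent uniform signs. Put $Q(K)=\sum_{i,j}\epsilon_i\epsilon_jK(x_i,x_j)$.

**Definition 3.1** (Rademacher and Rademacher chaos complexity)**.** Let
$$\hat R_D=\frac1n\mathbb E\sup_{f\in\mathcal F(\mathcal K)}\Big|\sum_i\epsilon_if(x_i)\Big|,\qquad \hat U_D=\frac1n\mathbb E\sup_{K\in\mathcal K}\Big|\sum_{i<j}\epsilon_i\epsilon_jK(x_i,x_j)\Big|.$$
Their expectations over an i.i.d. sample are $R_n$ and $U_n$.

**Definition 3.2** (capacity)**.** For any set of kernels, let
$$\operatorname{cap}(\mathcal K)=\sup_{n,D}\frac1n\mathbb E\sup_{K\in\mathcal K}|Q(K)|.$$

**Definition 3.3** (separation)**.** We say that $\mathcal K$ *separates $N$ points with margin $\rho$* if there are points $z_0,\dots,z_N$ and a threshold $\vartheta$ with the following property. For every $S\subseteq\{1,\dots,N\}$, some $K\in\mathcal K$ has $K(z_0,z_i)\ge\vartheta+\rho$ for $i\in S$ and $K(z_0,z_i)\le\vartheta-\rho$ for the other $i\ge1$.

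These notions control learning through standard arguments.

**Lemma 3.4.** *Let $\mathcal K$ be a set of valid kernels.*

*(i) For every sample, $\hat U_D\le(\operatorname{cap}(\mathcal K)+1)/2$ and $\hat R_D\le\sqrt{\operatorname{cap}(\mathcal K)/n}$.*

*(ii) If $\mathcal K$ separates $N$ points with margin $\rho$, then $\operatorname{cap}(\mathcal K)\ge\rho^2N/4$. For the uniform distribution on $z_1,\dots,z_N$ and $n\ge N$, we also have $R_n\ge\frac\rho2\sqrt{N/n}$ and $1+2U_n\ge\rho^2N/4$.*

Fix $\rho>0$ and $\vartheta$, and let the sample carry labels $y_i\in\{\pm1\}$. Part (i) and the margin bound (Mohri et al., 2018, Theorem 5.8) show that, with probability at least $1-\delta$, every $f\in\mathcal F(\mathcal K)$ satisfies
$$\Pr\big[y(f(x)-\vartheta)\le0\big]\le\frac{\#\{i:y_i(f(x_i)-\vartheta)<\rho\}}n+\frac2\rho\sqrt{\frac{\operatorname{cap}(\mathcal K)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}$$
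In the situation of part (ii), every labeling of $N$ points is realized with margin $\rho$. Any learner then needs $\Omega(N/\varepsilon^2)$ examples to reach a small excess error $\varepsilon$ (Anthony & Bartlett, 1999, Theorem 5.2). Our lower bounds therefore apply to all learning algorithms.

## 4. Generalization Bounds Based on the Symmetry of the Base Kernels

In this section, a group $G$ acts transitively on $\mathcal X$, and each base kernel is invariant: $K_j(ax,ax')=K_j(x,x')$ for all $a\in G$. The group need not be abelian or compact. Examples include translation-invariant kernels on $\mathbb R^d$ with any metrics and feature subsets, dot-product kernels on spheres, and mixed families on products of such spaces. Every kernel produced by (1) is again invariant.

An invariant kernel has a constant diagonal. Let $\mathcal B$ be the space of differences of invariant PSD kernels, with
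$$\|K\|=\inf\{K^+(x,x)+K^-(x,x):K=K^+-K^-,\ K^\pm\text{ invariant and PSD}\}.$$
This is a form of the Fourier–Stieltjes norm (Eymard, 1964). A valid invariant kernel has norm at most 1, however large the weights that produced it.

**Lemma 4.1.** *If a subset $\mathcal A$ of the unit ball of $\mathcal B$ spans a space of dimension at most $M$, where $M\ge1$, then $\operatorname{cap}(\mathcal A)\le2\log(2M)$.*

*Proof Sketch.* Symmetry lets us write $Q(K)$ as the first moment of a measure that depends linearly on $K$. Hence $|Q(K)|^p$ is at most the $p$-th moment of its total variation. Expanding $K$ in a well-chosen basis loses a factor $2M$ in that moment, and the $p$-th root removes the loss when $p\approx\log M$. □

**Theorem 4.2.** *Suppose that the base kernels are homogeneous and every activation is a polynomial of degree at most $r$, where $r\ge2$. Then*
$$\operatorname{cap}(\mathcal K_{l,\infty})\le2ml\log r+2.$$
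*In particular, $\hat U_D\le ml\log r+\frac32$ and $\hat R_D\le\sqrt{(2ml\log r+2)/n}$ for every sample.*

*Proof.* Each output is a valid invariant kernel, and it is a polynomial of degree at most $r^{l-1}$ in $K_1,\dots,K_m$. These polynomials span a space of dimension at most $(r^{l-1}+1)^m\le r^{ml}$. Apply Lemmas 4.1 and 3.4. □

**Theorem 4.3.** *Suppose that the base kernels are homogeneous, and let $B,\Gamma\ge1$. Restrict (1) to weights with $\sum_{s\ge1}|\lambda^i_{ts}|\le B$ and activations $g(t)=\sum_kc_kt^k$ with $\sum_k|c_k|4^k\le\Gamma$. Then*
$$\operatorname{cap}(\mathcal K_{l,\infty})\le Cml\log\big(l\log(2B\Gamma)\big)$$
*for an absolute constant $C$. Gaussian layers satisfy the assumption with $\Gamma=e^{6\gamma}$.*

*Proof Sketch.* Truncating the activations approximates the output in the norm of $\mathcal B$. We apply Lemma 4.1 to the differences of successive truncations. □

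*Remark 4.4.* Theorem 4.2 uses only the validity of the output, and the coefficients of the activations may also be learned. Applied to the same space of polynomials, the pseudo-dimension bound gives $r^{ml}$, so the improvement is exponential. In Theorem 4.3 the size of the weights enters only through $\log\log B$.

## 5. Generalization Bounds Based on the Kernel Pseudo-dimension

In this section, the base kernels are arbitrary. The following bound is a direct application of known tools, and Section 7 shows that it is sharp.

**Theorem 5.1.** *For polynomial layers and $m\le w<\infty$, we have $\operatorname{cap}(\mathcal K_{l,w})\le Cw^2l^2\log r$ for an absolute constant $C$.*

*Proof Sketch.* Each kernel value is a polynomial of degree at most $r^l$ in $O(w^2l)$ weights. Counting sign patterns bounds the kernel pseudo-dimension, and an entropy integral bounds the chaos complexity. □

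## 6. Estimating the Capacity for Gaussian Base Kernels

In this section, we determine the dependence on depth for each family
$$K_j(x,x')=\exp\Big(-\sum_{i=1}^da_{ij}(x_i-x_i')^2\Big),\qquad x,x'\in\mathbb R^d,\quad a_{ij}\ge0.$$
This form covers different bandwidths, feature weights and overlapping feature subsets. Feature $i$ has the weight vector $\mathbf a_i=(a_{i1},\dots,a_{im})$, which we may assume is nonzero. Let $\mathcal C\subseteq\mathbb R^m$ be the convex cone generated by $\mathbf a_1,\dots,\mathbf a_d$.

**Theorem 6.1.** *(i) Suppose that every extreme ray of $\mathcal C$ contains $\mathbf a_i$ for at least two indices $i$. Let $\nu\le d/2$ be the number of extreme rays. Then, with all continuous activations allowed,*
$$\operatorname{cap}\Big(\bigcup_l\mathcal K_{l,\infty}\Big)\le C\nu$$
*for an absolute constant $C$.*

*(ii) Otherwise, for polynomial layers and all $l,w\ge C'$,*
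$$c'l\le\operatorname{cap}(\mathcal K_{l,w})\le2ml\log r+2,$$
*where $c',C'>0$ depend only on $r$ and the base kernels.*

*Proof Sketch.* In case (i), all values of a deep kernel already occur on a product of $\nu$ planes, and the kernel is radial on each plane. Validity makes it a mixture of products of Bessel functions, as in Schoenberg (1938). The decay of these functions gives an entropy bound. In case (ii), a combination of the exponents isolates one feature, and Lemma 7.2 below builds rapidly oscillating kernels along it. □

*Remark 6.2.* Two Gaussian kernels with positive definite metrics $A_1,A_2$ can be diagonalized together. Their capacity is bounded in the depth exactly when the largest and the smallest eigenvalue of $A_1^{-1}A_2$ are both repeated. A generic pair therefore has capacity of order $l$, in every input dimension.

## 7. Lower Bounds Based on the Rademacher Complexity

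In this section, we show that Theorems 4.2 and 5.1 are sharp. We first remove the validity constraint from the hidden layers.

A *circuit* of width $v$ and depth $k$ has the base kernels at level 0 and at most $v$ nodes at each of the levels $1,\dots,k$. A node is a product of two affine combinations of the previous level, and it need not be PSD. The output is an affine combination of level $k$.

**Lemma 7.1.** *Suppose that a circuit of width $v\ge1$ and depth $k$ outputs a valid kernel $P$. Then, for polynomial layers, $P^r\in\mathcal K_{l,w}$ whenever $l\ge k+2$ and $w\ge2^rv$. Only the last combination uses negative weights.*

*Proof Sketch.* The polarization identity is unchanged when a large positive combination is added to each of its arguments. □

**Lemma 7.2.** *Let $K_j(x,x')=e^{-q_j(x-x')}$, where the $q_j$ are PSD quadratic forms on $\mathbb R^d$ with a positive definite sum. Suppose that some linear combination of them is PSD with a one-dimensional null space. Then there is $C'$, depending only on the $q_j$, such that every integer $V\ge C'$ admits a vector $z$ with the following property. For each $t\in[0,V]$, some circuit of width at most $C'$ and depth at most $C'\log V$ outputs a valid kernel $P$ with*
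$$P(0,0)=1,\qquad|P(0,sz)-e^{-s^2}\cos ts|\le0.01\quad\text{for all }s\in\mathbb R.$$

*Proof Sketch.* Chebyshev polynomials produce the oscillation, and high powers confine it to the null direction. The result is only approximately PSD. A small multiple of a narrow Gaussian dominates the error at every frequency. □

In the next two theorems, the constants depend only on $r$.

**Theorem 7.3.** *Let $\mathcal X=\mathbb R^m$ and $K_j(x,x')=e^{-(x_j-x_j')^2}$. For polynomial layers, $w\ge\max(m,C)$ and $l\ge C\log(2m)$, the class $\mathcal K_{l,w}$ separates at least $cml$ points with margin $c$. Hence $\operatorname{cap}(\mathcal K_{l,w})=\Theta(ml)$.*

*Proof Sketch.* On each axis, the digits of one frequency store $\Omega(l)$ labels. □

**Theorem 7.4.** *Let $\mathcal X=[-1,1]$, with the two base kernels $K_\pm(x,x')=(1\pm x)(1\pm x')/4$. For polynomial layers, $C\le w<\infty$ and $l\ge C\log w$, the class $\mathcal K_{l,w}$ separates at least $cw^2l^2$ points with margin $c$. Hence $\operatorname{cap}(\mathcal K_{l,w})=\Theta(w^2l^2)$. Moreover, $\operatorname{cap}(\mathcal K_{l,\infty})\ge2^{cl}$ for $l\ge C$.*

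*Proof Sketch.* A circuit for a univariate polynomial $f$ yields one for the PSD kernel $f(x)f(x')$. We construct $f$, bounded on the whole interval, which looks up one of $\Omega(w^2l)$ stored numbers and extracts one of its $\Omega(l)$ digits. □

**Theorem 7.5.** *Add the Laplacian kernel $e^{-|x_j-x_j'|}$ of each coordinate to the base kernels. Then the separation bounds of Theorems 7.3 and 7.4 hold for Gaussian layers, with constants depending only on $\gamma$.*

*Proof Sketch.* Second differences of the activation approximate products, and the Laplacian kernels dominate the errors in the PSD order. □

*Remark 7.6.* Theorem 6.2 of Zhang & Zhang (2023) asserts $U_n\le220e\,ml\ln l$, in our normalization, for span combinations of $m$ kernels and non-decreasing activations. Take Gaussian layers, and let the base kernels include $1$, $K_+$, $K_-$ and $e^{-|x-x'|}$. Since $g(1)=1$, the constant kernel is available in every layer, so their class contains our $\mathcal K_{l,m-1}$. Theorem 7.5 and Lemma 3.4 give $U_n\ge cm^2l^2$ for large $m$, $l\ge C\log m$ and large $n$, which contradicts the assertion. The step that fails is their inequality (12). It assumes that the span of $m$ freely chosen members of a class has pseudo-dimension no larger than that of the class.

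## 8. Discussion

Theorems 4.2 and 7.4 separate two kinds of base kernels sharply. At unbounded width and with polynomial layers, any homogeneous pair has capacity $O(l)$, while $K_+$ and $K_-$ have capacity exponential in $l$. No analysis that sees only the number of base kernels and the architecture can capture both cases. Lemma 7.1 locates the difference in the last layer, since validity of the hidden kernels costs only a constant factor in width. It is the validity of the output, together with symmetry, that limits capacity.

The results have limits. The lower bounds concern worst-case distributions at a constant margin, and they use large real weights. Section 4 needs validity on the whole homogeneous space, which is stronger than validity on the sample. For Gaussian layers, Theorem 4.3 bounds the weights and Theorem 7.5 does not, so we do not claim matching rates there. Laplacian layers are covered only by Theorem 6.1(i).

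## 9. Conclusion

We determined the worst-case capacity of DMKMs with real weights and polynomial layers, in the range of widths and depths given in Table 1. It is of order $w^2l^2$ in general and of order $ml$ for homogeneous base kernels. For axis-aligned Gaussian base kernels, we identified exactly when it is bounded in the depth. Matching rates for Gaussian layers, and the classification of three or more Gaussian kernels that cannot be diagonalized together, remain open.

## A. Appendix Outline

The remaining proofs are arranged as follows.

- Appendix B relates the complexity measures (Lemma 3.4).
- Appendix C proves the bounds under symmetry (Lemma 4.1 and Theorem 4.3).
- Appendix D proves the bounds that use entropy (Theorems 5.1 and 6.1(i)).
- Appendix E proves the lower bounds (Section 7 and Theorem 6.1(ii)).

## B. Related Complexity Measures

### B.1. Proof of Lemma 3.4

By the reproducing property, the supremum of $|\sum_i\epsilon_if(x_i)|$ over the unit ball of $K$ is $\sqrt{Q(K)}$. The diagonal terms of $Q(K)$ sum to a number in $[0,n]$. With Jensen's inequality, this gives
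$$n\hat R_D^2\le\frac1n\mathbb E\sup_KQ(K),\qquad\Big|\frac1n\mathbb E\sup_KQ(K)-2\hat U_D\Big|\le1,\tag{3}$$
which proves (i).

For (ii), let $Y_a=\sum_{i:x_i=z_a}\epsilon_i$. Since $n\ge N$, we have $\mathbb EY_a^2=n/N$ and $\mathbb EY_a^4\le4(n/N)^2$. Hölder's inequality gives $\mathbb E|Y_a|\ge\frac12\sqrt{n/N}$. Take the kernel $K$ for $S=\{a:Y_a>0\}$. The function $f=K(z_0,\cdot)$ has norm at most 1, and
$$\sum_i\epsilon_if(x_i)\ge\vartheta\sum_aY_a+\rho\sum_a|Y_a|.$$
Taking expectations yields $R_n\ge\frac\rho2\sqrt{N/n}$. The other claims follow by averaging (3) over the sample. □

## C. Generalization Bounds Based on Symmetry

### C.1. Proof of Lemma 4.1

Fix $o\in\mathcal X$ and write $x_i=a_io$ with $a_i\in G$. Let $K$ be invariant and PSD. Then $G$ acts on its RKHS by the orthogonal operators $\pi(a)K(x,\cdot)=K(ax,\cdot)$. Put $A=\sum_i\epsilon_i\pi(a_i)$, and let $\mu_K$ be the spectral measure of $A^*A$ at the vector $K(o,\cdot)$. This is a positive measure on $[0,n^2]$ that depends on the signs. For each integer $p\ge0$,
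$$\int t^p\,d\mu_K=\sum_{i_1,\dots,i_{2p}}\epsilon_{i_1}\cdots\epsilon_{i_{2p}}\,K\big(o,\,a_{i_1}^{-1}a_{i_2}\cdots a_{i_{2p-1}}^{-1}a_{i_{2p}}o\big).\tag{4}$$
In particular, $\mu_K$ has mass $K(o,o)$ and first moment $Q(K)$.

Each product of signs in (4) has expectation 0 or 1, and $|K|\le K(o,o)$ everywhere. For $p\ge1$ we obtain
$$\mathbb E\int t^p\,d\mu_K\le K(o,o)\,\mathbb E\Big(\sum_i\epsilon_i\Big)^{2p}\le K(o,o)(2p-1)!!\,n^p\le K(o,o)(pn)^p.$$

The right side of (4) is linear in $K$, and a signed measure on $[0,n^2]$ is determined by its moments. Hence $K\mapsto\mu_K$ extends to a linear map on $\mathcal B$. Since $|\mu_K|\le\mu_{K^+}+\mu_{K^-}$ for every decomposition, each $K\in\mathcal B$ satisfies
$$Q(K)=\int t\,d\mu_K,\qquad\int d|\mu_K|\le\|K\|,\qquad\mathbb E\int t^p\,d|\mu_K|\le\|K\|(pn)^p.\tag{5}$$

We may assume that the span of $\mathcal A$ has dimension exactly $M$. Because $\sup|K|\le\|K\|$, the set $\mathcal A$ is bounded in this space. Choose $H_1,\dots,H_M\in\mathcal A$ whose determinant, in a fixed basis, has at least half the supremal absolute value. By Cramer's rule, every $K\in\mathcal A$ equals $\sum_jc_jH_j$ with $|c_j|\le2$. Thus $|\mu_K|\le2\sum_j|\mu_{H_j}|$.

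Since $|\mu_K|$ has mass at most 1, Hölder's inequality gives
$$|Q(K)|^p\le\int t^p\,d|\mu_K|\le2\sum_j\int t^p\,d|\mu_{H_j}|.$$
The right side does not depend on $K$. By (5) and Jensen's inequality,
$$\mathbb E\sup_{K\in\mathcal A}|Q(K)|\le(2M)^{1/p}pn.$$
Take $p=\lfloor\log(2M)\rfloor$ and $s=\log(2M)/p\in[1,2]$. Then $(2M)^{1/p}p=2^sp\le2sp=2\log(2M)$. □

### C.2. Proof of Theorem 4.3

By the Schur product theorem, $\|KK'\|\le\|K\|\|K'\|$. Absolutely convergent series converge in $\mathcal B$, as one sees by summing the two parts of near-optimal decompositions. Let $g_k$ be the Taylor polynomial of degree $k$ of an activation $g$. For $\|u\|,\|u'\|\le2$,
$$\|g(u)-g_k(u)\|\le\Gamma2^{-k},\qquad\|g(u)-g(u')\|\le\sum_{j\ge1}j|c_j|2^{j-1}\|u-u'\|\le\Gamma\|u-u'\|.$$

Let $\Lambda=2B\Gamma$ and $k\ge l\log\Lambda$. In a given machine, truncate every activation at degree $k$, and let $e_i$ be the largest resulting error in layer $i$, measured in $\mathcal B$. Then $e_1=0$. The original combinations are valid, so they have norm at most 1. Therefore
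$$e_i\le\Gamma Be_{i-1}+\Gamma2^{-k}\quad\text{whenever }Be_{i-1}\le1.$$
By induction, $e_i\le\Lambda^{i-1}2^{-k}$, and the condition holds throughout.

Put $k_j=\lceil l\log\Lambda\rceil+j$ for $j\ge0$. For an output $K$, let $K^{(j)}$ be the output after truncation at degree $k_j$, and let $K^{(-1)}=0$. Then $\|K-K^{(j)}\|\le2^{-j}$, so
$$K=\sum_{j\ge0}\big(K^{(j)}-K^{(j-1)}\big).$$
The $j$-th term has norm at most $3\cdot2^{-j}$. It is a polynomial of degree at most $k_j^{l-1}$ in the base kernels, so it lies in a fixed space of dimension at most $k_j^{ml}$. Lemma 4.1 gives
$$\operatorname{cap}(\mathcal K_{l,\infty})\le\sum_{j\ge0}3\cdot2^{-j}(2+2ml\log k_j)\le Cml\log(l\log\Lambda).\qquad□$$

## D. Generalization Bounds Based on Entropy

We use two published results.

**Lemma D.1** (de la Peña & Giné, 1999, Corollary 5.1.8)**.** *Let $\mathcal A$ be a set of arrays $(b_{ij})_{i<j\le n}$ with entries in $[-1,1]$. Let $\mathcal N(\delta)$ be its covering number in the root-mean-square distance. Then*
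$$\mathbb E\sup_{b\in\mathcal A}\Big|\sum_{i<j}\epsilon_i\epsilon_jb_{ij}\Big|\le Cn\Big(1+\int_0^1\log\mathcal N(\delta)\,d\delta\Big).$$

**Lemma D.2** (Haussler, 1995)**.** *Let $0<\delta\le1$. A class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has $\delta$-packing number at most $e(k+1)(2e/\delta)^k$ in $L_1$ of any probability measure. This includes indicators of a class of sets of VC dimension at most $k$.*

### D.1. Proof of Theorem 5.1

Padding with zero weights, we may assume that each layer after the first has $w$ kernels. There are $W\le lw(w+1)$ weights. For fixed $x,x'$, the kernels in layer $i$ are polynomials in the weights of degree at most $\Delta_i$, where $\Delta_1=0$ and $\Delta_i=r(\Delta_{i-1}+1)$. Thus $\Delta_l\le r^l$.

Signs of functions that are polynomials of degree at most $\Delta$ in $W$ parameters form a class of VC dimension at most $2W\log(12\Delta)$ (Anthony & Bartlett, 1999, Theorem 8.3). So $\mathcal K_{l,w}$, viewed as a class of functions of pairs, has pseudo-dimension at most $k=Cw^2l^2\log r$.

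Valid kernels take values in $[-1,1]$, so their differences satisfy $\|\cdot\|_2^2\le2\|\cdot\|_1$. Lemma D.2 gives $\mathcal N(\delta)\le(C/\delta)^{2k}$. Lemma D.1 and (3) finish the proof. □

### D.2. Proof of Theorem 6.1(i)

**Reduction to Bessel functions.** Every deep kernel has the form $F(\sum_i(x_i-x_i')^2\mathbf a_i)$ with $F$ continuous on $\mathcal C$. Let $\mathbf e_1,\dots,\mathbf e_\nu$ generate the extreme rays. Keep two features on each ray, rescale them, and set all other features to zero. Validity implies that
$$(h_1,\dots,h_\nu)\mapsto F\Big(\sum_k|h_k|^2\mathbf e_k\Big),\qquad h_k\in\mathbb R^2,$$
is a continuous positive definite function with value at most 1 at the origin. Apply Bochner's theorem and average over the rotations of each plane. This gives a positive measure $\mu$ on $\mathbb R^\nu$, of mass at most 1, with
$$F\Big(\sum_ks_k^2\mathbf e_k\Big)=\int\Phi(b\circ s)\,d\mu(b),\qquad\Phi(u)=\prod_kJ_0(u_k).$$
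Here $b\circ s$ is the coordinatewise product and $J_0$ is the Bessel function of order zero.

The cone $\mathcal C$ is pointed and polyhedral, so its extreme rays generate it. For each pair $i<j$ of sample points, we can therefore write the argument of $F$ as $\sum_k(s^{ij}_k)^2\mathbf e_k$, with $s^{ij}$ independent of $F$. It suffices to bound the chaos of the arrays $(\Phi(b\circ s^{ij}))_{i<j}$, for $b\in\mathbb R^\nu$.

**A pointwise estimate.** With independent uniform angles $\theta_k$, we have $\Phi(u)=\mathbb E\cos(\sum_ku_k\cos\theta_k)$. Hence $\Phi$ is 1-Lipschitz. Moreover, $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t\ne0$, and $J_0(t)=O(|t|^{-1/2})$ at infinity. Thus $|J_0(t)|\le(1+ct^2)^{-1/4}$ for some absolute $c$, and
$$|\Phi(u)|\le(1+c|u|^2)^{-1/4}.$$

Suppose that $\eta=|\Phi(u)-\Phi(u')|>0$. Then $\Delta=|u-u'|\ge\eta$. One of the two points, say $u$, has $|\Phi(u)|\ge\eta/2$, so $1+|u|\le L:=C\eta^{-2}$. The angle $\alpha$ between $(u,1)$ and $(u',1)$ satisfies
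$$\alpha\ge\sin\alpha\ge\frac{\Delta}{(1+|u|)(1+|u'|)}\ge\frac{\Delta}{L(L+\Delta)}\ge c\eta^5.\tag{6}$$
The second inequality holds because the $2\times2$ minors of these two vectors include all the differences $u_k-u_k'$.

**Entropy.** Draw a pair $i<j$ uniformly and an independent standard Gaussian vector $\xi\in\mathbb R^{\nu+1}$. The events
$$E_b=\{\langle\xi,(b\circ s^{ij},1)\rangle>0\}$$
are positivity sets of a space of functions of dimension at most $\nu+1$. Their VC dimension is therefore at most $\nu+1$. A Gaussian hyperplane separates two vectors at angle $\alpha$ with probability $\alpha/\pi$. By (6) and Jensen's inequality, if the arrays of $b$ and $b'$ are at root-mean-square distance at least $\delta$, then $\Pr(E_b\triangle E_{b'})\ge c\delta^5$.

Lemma D.2 now gives $\mathcal N(\delta)\le(C/\delta)^{5(\nu+1)}$. Lemma D.1 and (3) finish the proof. □

## E. Lower Bounds

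A circuit carries a value to the next level by multiplying it by 1. It computes a $k$-th power in constant width and depth $O(\log(2k))$. Let $T_k$ be the Chebyshev polynomial, so that $T_k(\cos\phi)=\cos k\phi$. Since $T_{2k}=2T_k^2-1$, the same bounds hold for $T_k$ when $k$ is a power of two.

### E.1. Proof of Lemma 7.1

Pad the circuit to depth $l-2$. We show by induction that the nodes of level $j$ lie in the span of 1 and layer $j+1$. This is clear for $j=0$.

Let $\Sigma$ be the sum of 1 and all kernels in layer $j+1$. For a node $u_1u_2$ of level $j+1$, put $u_3=\dots=u_r=1$. For every real $\kappa$,
$$\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\Big(\kappa\Sigma+\sum_i\sigma_iu_i\Big)^r=2^rr!\,u_1u_2,$$
because only the monomials containing every $\sigma_i$ survive the summation. For large $\kappa$, each bracket is a combination of 1 and layer $j+1$ with positive weights. After rescaling, it is a convex combination of valid kernels, so it and its $r$-th power are valid. Thus $2^r$ kernels per node suffice for layer $j+2$.

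Finally, $P$ is a valid combination of 1 and layer $l-1$, so $P^r$ is available in layer $l$. □

### E.2. Proof of Lemma 7.2

We first show how to restore positive definiteness.

**Lemma E.1.** *Let $S\ge1$. Let $E$ be entire on $\mathbb C^d$, and real and even on $\mathbb R^d$. Suppose that $\int_{\mathbb R^d}|E|\le\eta$ and*
$$|E(\xi+i\zeta)|\le\exp(S+S|\zeta|^2-|\xi|^2/2)\qquad(\xi,\zeta\in\mathbb R^d).\tag{7}$$
*Then $E(h)+\tau e^{-4S^2|h|^2}$ is positive definite whenever $\tau\ge e(8S^2)^{d/2}(\eta+e^{-S})$.*

*Proof.* The Fourier transform $\hat E(\omega)=\int E(h)e^{-i\omega\cdot h}dh$ is real, and $|\hat E|\le\eta$. Shifting the contour to $\zeta=-\omega/(2S)$ also gives
$$|\hat E(\omega)|\le(2\pi)^{d/2}e^{S-|\omega|^2/(4S)}.$$
For $|\omega|\ge4S$, this is at most $(2\pi)^{d/2}e^{-S-|\omega|^2/(8S)}$. The transform of the added Gaussian is at least
$$e(2\pi)^{d/2}(\eta+e^{-S})e^{-|\omega|^2/(16S^2)}.$$
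It dominates $|\hat E|$ both for $|\omega|\le4S$ and for $|\omega|\ge4S$. Fourier inversion concludes the proof. □

In the rest of this subsection, constants depend on the $q_j$, and $V$ is large. Let $q_0=\sum_jq_j$, and let $q_*=\sum_j\beta_jq_j$ be the combination in the hypothesis. After a linear change of coordinates and a rescaling of $q_*$,
$$q_0(h)=\sum_ih_i^2,\qquad q_*(h)=\sum_{i\ge2}\mu_ih_i^2,\qquad\mu_i\ge1.$$
For $d=1$ we take $\beta=0$. For complex $h=\xi+i\zeta$, we write $|h|^2=|\xi|^2+|\zeta|^2$.

**Step 1: a positive definite function of $q_0$ and $q_*$.** Put $A=V^{2d+3}$, $L=4V^4$ and $\Lambda=LA$. Consider
$$E=\big(\cos(t\sqrt{q_0})-\cos(th_1)\big)e^{-q_0-Aq_*}.$$
Use the coordinates $h_1'=h_1$ and $h_i'=\sqrt{1+A\mu_i}\,h_i$, in which $q_0+Aq_*=\sum_ih_i'^2$.

For real $h'$ we have $0\le q_0-h_1^2\le|h'|^2/A$. The function $s\mapsto\cos(t\sqrt s)$ is $t^2/2$-Lipschitz on $[0,\infty)$, so $\int|E|\,dh'\le CV^2/A$. For complex $h'$, both cosines are entire and bounded by $e^{V|h'|}\le e^{V^2/2+|h'|^2/2}$. Hence (7) holds in these coordinates with $S=V^2$.

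The function $\cos(th_1)e^{-q_0-Aq_*}$ is positive definite. By Lemma E.1, so is
$$\Psi=e^{-q_0}\cos(t\sqrt{q_0})\,e^{-Aq_*}+\tau_1e^{-Lq_0}e^{-\Lambda q_*}$$
for some $0\le\tau_1\le C/V\le1$. We now return to the coordinates $h$.

**Step 2: approximation of the cosine.** Let $p$ be the power of two in $[\Lambda^{d+2},2\Lambda^{d+2})$. At $x-x'=h/\sqrt p$, the base kernels equal $G_j=e^{-q_j(h)/p}$, and their product is $G_0=e^{-q_0/p}$. Put
$$u=\frac{t^2}{2p}(1-G_0),\qquad Y=T_p(1-u).$$

For real $h$, we have $0\le u\le\min(\frac12,t^2q_0/(2p^2))$. Therefore $Y=\cos\sqrt s$, where
$$s=p^2\arccos^2(1-u)=2p^2u+O(p^2u^2)=t^2q_0+O(V^2q_0^2/p).$$

For complex $h$, the bound $|1-e^{-s}|\le|s|\max(1,e^{-\operatorname{Re}s})$ gives $|u|\le V^2|h|^2e^{|\zeta|^2/p}/(2p^2)$. The polynomial $T_p(1+s)$ has degree $p$ and nonnegative coefficients, and it is at most $e^{p\sqrt{2s}}$ for $s\ge0$. Altogether,
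$$|Y|\le1,\quad|Y-\cos(t\sqrt{q_0})|\le\frac{CV^2|h|^4}p\ \text{ on }\mathbb R^d,\qquad|Y|\le e^{V|h|+|\zeta|^2}\ \text{ on }\mathbb C^d.\tag{8}$$

**Step 3: approximation of $e^{-bq_*}$ for $b\in\{A,\Lambda\}$.** Let $k_j=\lceil pb\beta_j\rceil$ and $\tilde q=\sum_jk_jq_j/p$. Then $bq_*\le\tilde q\le bq_*+q_0/p$ on $\mathbb R^d$, and $\sum_j|k_j|\le C\Lambda p$. Define
$$W_b=\prod_{k_j\ge0}G_j^{k_j}\prod_{k_j<0}(2-G_j)^{|k_j|}=e^{-\tilde q}\prod_{k_j<0}\big(G_j(2-G_j)\big)^{|k_j|}.$$

For real $h$, the factor $G_j(2-G_j)=1-(1-G_j)^2$ lies in $[0,1]$ and is at least $1-q_j^2/p^2$.

For complex $h$, put $\alpha=q_j(\xi)/p$ and $\alpha'=q_j(\zeta)/p$. Then $G_j=\varrho e^{i\theta}$ with $\varrho=e^{\alpha'-\alpha}$, and $\theta^2\le4\alpha\alpha'$ by the Cauchy–Schwarz inequality. Using $\varrho|2-\varrho|\le\max(1,\varrho^2)$ and $8\alpha e^{-3\alpha}\le1$, we get
$$|G_j(2-G_j)|^2\le\varrho^2(2-\varrho)^2+2\varrho^3\theta^2\le e^{4\alpha'}+\alpha'e^{3\alpha'}\le e^{5\alpha'}.$$
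Also $|e^{-\tilde q(h)}|\le e^{\tilde q(\zeta)}$. Consequently,
$$0\le W_b\le1,\quad|W_b-e^{-bq_*}|\le\frac{C\Lambda(1+|h|^4)}p\ \text{ on }\mathbb R^d,\qquad|W_b|\le e^{C\Lambda|\zeta|^2}\ \text{ on }\mathbb C^d.\tag{9}$$

**Step 4: exact validity.** Let $P_0=G_0^pYW_A+\tau_1G_0^{pL}W_\Lambda$. By (8) and (9), on $\mathbb R^d$,
$$|P_0-\Psi|\le C\Lambda p^{-1}(1+|h|^4)e^{-|h|^2}.$$
On $\mathbb C^d$, each term of $P_0$ and $\Psi$ is bounded by $\exp(-|\xi|^2+V|h|+C\Lambda|\zeta|^2)$. Thus $P_0-\Psi$ satisfies (7) with an integer $S\in[\Lambda,C\Lambda]$. By Lemma E.1 and the choice of $p$,
$$P_1=P_0+\tau_2G_0^{4S^2p}=\Psi+\big(P_0-\Psi+\tau_2e^{-4S^2|h|^2}\big)$$
is positive definite for some $0\le\tau_2\le C/\Lambda$.

On the first axis $q_*=0$, so $P_1(se_1)=e^{-s^2}\cos ts+O(1/V)$, uniformly in $s$ and $t$. Take $P=P_1/P_1(0)$ and $z=e_1/\sqrt p$, which does not depend on $t$. The formula for $P$ contains a bounded number of powers and one Chebyshev polynomial, all of degree $V^{O(1)}$. It is therefore computed in bounded width and depth $O(\log V)$. □

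### E.3. Proofs of Theorems 6.1(ii) and 7.3

Say that a family of circuits *encodes $N$ points* if there are $z_0,\dots,z_N$ with the following property. For each $S\subseteq\{1,\dots,N\}$, some member outputs a valid $P$ with $P(z_0,z_i)\ge0.96$ for $i\in S$ and $|P(z_0,z_i)|\le0.12$ for the other $i\ge1$. By Lemma 7.1, this gives separation with margin $(0.96^r-0.12^r)/2$.

For $\sigma\in\{0,1\}^k$, let $\alpha(\sigma)=\frac\pi2\sum_{j=1}^k\sigma_j16^{-j}$. For $1\le b\le k$, the angle $16^b\alpha(\sigma)$ lies in $\frac\pi2\sigma_b+[0,\pi/30]$ modulo $2\pi$. Hence
$$\cos(16^b\alpha(\sigma))\ge0.994\ \text{ if }\sigma_b=0,\qquad|\cos(16^b\alpha(\sigma))|\le0.105\ \text{ if }\sigma_b=1.\tag{10}$$

For large $k$, apply Lemma 7.2 with $V=16^{k+1}$ and $t=V\alpha(\sigma)$. Take $z_0=0$ and $z_b=16^{b-k-1}z$. At these points the factor $e^{-s^2}$ is at least $0.996$. By (10), circuits of bounded width and depth $O(k)$ encode $k$ points.

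*Theorem 6.1(ii).* Some extreme ray contains $\mathbf a_i$ for exactly one index $i$. Every face of a polyhedral cone is exposed, so there is $\beta\in\mathbb R^m$ with $\langle\beta,\mathbf a_i\rangle=0$ and $\langle\beta,\mathbf a_{i'}\rangle>0$ for all $i'\ne i$. The corresponding combination of the exponents satisfies the hypothesis of Lemma 7.2. Take $k=\lfloor c'l\rfloor$ and apply Lemmas 7.1 and 3.4. The upper bound is Theorem 4.2. □

*Theorem 7.3.* Apply the construction with $d=m=1$, where the constants are absolute, to each of $m'\le m$ coordinates. Multiply the $m'$ outputs along a binary tree. The product is valid. Since each factor equals 1 at the origin, the product agrees on each axis with the factor for that axis. So circuits of width $O(m')$ and depth $O(k+\log m')$ encode $m'k$ points. Take $m'=\min(m,\lfloor cw\rfloor)$ and $k=\lfloor cl\rfloor$, and apply Lemma 7.1. The order of the capacity follows from Lemma 3.4 and Theorem 4.2. □

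### E.4. Proof of Theorem 7.4

**From functions to kernels.** The span of $1,K_+,K_-$ contains $x+x'$ and $xx'$. One level therefore provides $\Delta=(x-x')^2/4$. For a univariate polynomial $u$, define the symmetric polynomials
$$u^+=\frac{u(x)+u(x')}2,\qquad u^-=\frac{u(x)-u(x')}{x-x'}.$$
They depend linearly on $u$, and
$$(uv)^+=u^+v^++\Delta u^-v^-,\qquad(uv)^-=u^+v^-+u^-v^+,\qquad u(x)u(x')=(u^+)^2-\Delta(u^-)^2.$$
For $u=1$ and $u=x$, both $u^\pm$ lie in the span of $1,K_+,K_-$. Hence a circuit computing $f(x)$ from $x$ yields one computing $f(x)f(x')$ from $K_\pm$, with width and depth larger by constant factors. This kernel is valid if $|f|\le1$ on $[-1,1]$.

**The table.** Fix integers $v,k\ge2$. Let $J=v^2k$ and $\phi_a=(2a-1)\pi/(2J)$ for $1\le a\le J$. Given strings $\sigma^1,\dots,\sigma^J\in\{0,1\}^k$, take the Hermite–Fejér interpolant
$$H(x)=\sum_{a=1}^J\cos\big(\alpha(\sigma^a)\big)\,(1-x\cos\phi_a)\Big(\frac{T_J(x)}{J(x-\cos\phi_a)}\Big)^2.$$
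It has degree less than $2J$ and satisfies $H(\cos\phi_a)=\cos\alpha(\sigma^a)$. Its basis polynomials are nonnegative on $[-1,1]$ and sum to 1 (Rivlin, 1990, Chapter 1). Thus $|H|\le1$ on $[-1,1]$.

Following Paterson & Stockmeyer (1973), write
$$H(x)=\sum_{i=0}^{v-1}x^{2vki}\sum_{j=0}^{2k-1}x^{vj}H_{ij}(x),\qquad\deg H_{ij}<v.$$
First compute $x,\dots,x^v$ and the powers $x^{2vki}$, and carry them along. Each $H_{ij}$ is then an affine combination of available nodes. Evaluate the $v$ inner sums in parallel by Horner's rule. This computes $H$ in width $O(v)$ and depth $O(k+\log v)$.

**Selecting a digit.** Let $p$ be the least power of two with $p\ge1000J16^k$. Put $f_0=0$ and, for $1\le j\le k$,
$$\theta_j=T_{16^j}(H(x)),\qquad\chi_j=\frac{1-T_{2^jp}(x)}2,\qquad f_j=(1-\chi_j)f_{j-1}+\chi_j\theta_j.$$
On $[-1,1]$ we have $\chi_j\in[0,1]$ and $|\theta_j|\le1$. So $f=f_k$ satisfies $|f|\le1$ there. Once $H$ and $T_p$ are computed, each step takes constant width and depth. Thus $f$ has a circuit of width $O(v)$ and depth $O(k+\log v)$.

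For $1\le a\le J$ and $1\le b\le k$, choose $\phi_{ab}$ within $\pi/p$ of $\phi_a$ such that $p\phi_{ab}\equiv\pi2^{-b}\pmod{2\pi}$. The points $z_{ab}=\cos\phi_{ab}$ do not depend on the strings. At $z_{ab}$ we have $\chi_b=1$ and $\chi_j=0$ for $j>b$. Hence $f(z_{ab})=\theta_b(z_{ab})$.

The function $\phi\mapsto\theta_b(\cos\phi)$ is a trigonometric polynomial of degree at most $2J16^k$, bounded by 1. By Bernstein's inequality, its derivative is bounded by $2J16^k$. Therefore
$$\big|f(z_{ab})-\cos(16^b\alpha(\sigma^a))\big|\le2J16^k\pi/p<0.01.$$
By (10), $f(z_{ab})\ge0.98$ if $\sigma^a_b=0$, and $|f(z_{ab})|\le0.12$ if $\sigma^a_b=1$.

Fix $\sigma^1_1=0$ and take $z_0=z_{11}$. The kernels $f(x)f(x')$ then encode $v^2k^2-1$ points. Choose $v=\lfloor cw\rfloor$ and $k=\lfloor cl\rfloor$, and apply Lemma 7.1. The order of the capacity follows from Lemma 3.4 and Theorem 5.1. For the last claim, take $w=\lfloor2^{l/C}\rfloor$. □

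### E.5. Proof of Theorem 7.5

**A dominating kernel.** Keep only the $m'$ coordinates used by the circuits above, and their base kernels. In the setting of Theorem 7.4, $m'=1$. Let $Z_j=e^{-|x_j-x_j'|}$. Comparing Fourier transforms gives $Z_j^2\preceq2Z_j$ and $e^{-(x_j-x_j')^2}\preceq CZ_j$. Hence $Z=\prod_j(1+Z_j)/2$ is valid and satisfies $Z^2\preceq2^{m'}Z$. Define
$$\|K\|_Z=\inf\{a\ge0:-aZ\preceq K\preceq aZ\}.$$

The constant kernel and the base kernels have finite norm. For $K_\pm$, this holds because the RKHS of $Z_1$ on $[-1,1]$ is the Sobolev space $H^1$, which contains the affine functions. With $a=\|K\|_Z$ and $b=\|K'\|_Z$,
$$2(abZ^2\pm KK')=(aZ+K)(bZ\pm K')+(aZ-K)(bZ\mp K')\succeq0.$$
Thus $\|KK'\|_Z\le2^{m'}\|K\|_Z\|K'\|_Z$. In particular, the Taylor series of $g(u)=e^{2\gamma(u-1)}$ converges in this norm whenever $\|u\|_Z<\infty$. Also, $g$ maps valid kernels to valid kernels.

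**Approximating a circuit.** Repeat the induction of Lemma 7.1 with the identity
$$\sum_{\sigma\in\{\pm1\}^2}\sigma_1\sigma_2\,g\big(\delta(\kappa\Sigma+\sigma_1u_1+\sigma_2u_2)\big)=4g''(0)\delta^2u_1u_2+O(\delta^3),$$
where the remainder is measured in $\|\cdot\|_Z$. Choose $\kappa$ large and then $\delta>0$ small. The four arguments are then valid, and the span of their images contains an arbitrarily good approximation of $u_1u_2$. Multiplication is continuous in $\|\cdot\|_Z$. By induction, a valid machine with four kernels per node approximates all nodes of any circuit to any prescribed accuracy.

**The last layer.** Let $P$ be a valid output from Appendix E.3 or E.4. Extend its circuit to output $0.98P+0.01Z$. This adds $O(m')$ to the width and $O(\log(2m'))$ to the depth. Choose a combination $\tilde P$ of 1 and layer $l-1$ within $0.01$ of this output in $\|\cdot\|_Z$. Then
$$0\preceq\tilde P-0.98P\preceq0.02Z.$$
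So $\tilde P$ is valid, and $|\tilde P-0.98P|\le0.02$ pointwise. Its values at the pairs $(z_0,z_i)$ are at least $0.92$ for $i\in S$ and at most $0.14$ otherwise. The kernels $g(\tilde P)$ therefore separate the same points with margin $(g(0.92)-g(0.14))/2$. □
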